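# Lifelong Learning with a Frozen Hidden Layer of Polynomial Width under Any Common Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic strategy for lifelong learning is to grow a layer of features, never change a feature once it is added, and solve each task with a linear threshold on top. Suppose that $k$ features suffice in hindsight. How many does the learner need? Known polynomial bounds require well-spread data, or require the learned predictors themselves to be good features. We show that $\tilde O(k^5/\epsilon)$ features give error $\epsilon$ on every task, for an arbitrary unknown marginal common to all tasks and an arbitrary unknown $k$-dimensional representation. The bound is independent of the number of tasks, the input dimension and the complexity of the representation. Its dependence on $\epsilon$ is optimal up to logarithms. The tasks may be any sequence fixed in advance, each within $O(\epsilon/\log(1/\epsilon))$ of a linear threshold of the representation. The learner passes $\tilde O(k/\epsilon)$ of them to a black-box single-task solver. It solves every other task with the sample size of the classical bound for a known representation. The algorithm is not computationally efficient.

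## 1 Introduction

An agent that meets many related tasks should eventually own a representation in which new tasks are easy. It must build this representation while the tasks arrive, and it must not damage the solutions it already has. A simple way to meet both demands is to let a hidden layer grow. Old units are frozen, new ones are added when necessary, and each task receives its own output weights. The scheme is useful only if the layer stays small.

Balcan, Blum and Vempala [3] proved that it does when the targets are halfspaces in a common $k$-dimensional subspace and the marginals are isotropic log-concave. They left more general distributions open. Pentina and Urner [13] obtained guarantees for arbitrary marginals of small discrepancy by taking weighted majority votes over learned predictors. To do so they changed the assumption on the tasks: at most $k$ tasks of any subsequence may each be far from the votes over the previous ones. Their guarantee therefore depends on the tasks themselves being good hidden units.

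This leaves the underlying question. Suppose we know only that *some* hidden layer of width $k$ serves all tasks. Its units need not occur as tasks, and we know no class that contains them. Can a learner grow a comparably narrow layer under an arbitrary distribution? Storing every predictor that is far from the stored ones gives width $(1/\epsilon)^{O(k)}$ by Haussler's packing bound [8]. We know of no better bound in the literature that is independent of both the number of tasks and the complexity of the representation.

**Summary of our work** We show that polynomial width suffices whenever the tasks have the same marginal and their sequence is fixed in advance. Our learner grows $\tilde O(k^5/\epsilon)$ units (Theorem 2). If the true units take values in $\{-1,1\}$, it grows $\tilde O(k^4/\epsilon)$ such units, and every predictor is a weighted majority vote over at most $k$ of them. For real-valued representations, $\Omega(k/\epsilon)$ units are necessary (Theorem 3). If the features may be replaced, and the tasks are closer to the representation by a factor of about $k$, then exactly $k$ features suffice, with $\tilde O(k^4/\epsilon)$ replacements (Theorem 4).

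The main obstacle is that there is no class of representations to search. We construct a substitute in three steps.

1. The outputs of a few stored predictors generate a pool of $\exp(\tilde O(k))$ hypotheses. Only $\tilde O(k/\epsilon)$ tasks can ever be far from the current pool.
2. Relative to such a pool, a representation is described by the labelings it permits on one small unlabeled sample. There are only $\exp(\tilde O(k^3/\epsilon))$ descriptions, and we select among them at random.
3. A description is turned into features on the whole domain by exchanging the roles of points and tasks. The feature vector of a point is *learned*, with members of the pool as training examples.

## 2 Related Work

**Lifelong learning.** The algorithm of [3] keeps $k$ features and can be implemented efficiently. Cao, Liu and Vempala [6] keep $\tilde O(k)$ linear or $\tilde O(k^2)$ one-layer nonlinear features, assuming that the disagreement between halfspaces is proportional to their angle. Wang, Zhang and Vinayak [16] treat a known class of representations under a common marginal. They refit the representation on stored data, and bound the number of refits by the task-eluder dimension of the model. Balcan and Zhang [4] complete a stream of real-valued columns from an incoherent subspace, observing a few columns in full. Aliakbarpour et al. [1] study distribution-free metalearning from i.i.d. tasks, with bounds that depend on the representation class. Both [3] and [13] allow the marginals to differ within their respective conditions, which we do not.

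**Techniques.** Several of our ingredients are known. Counting low-rank sign matrices to obtain learning guarantees appears in [14], and counting point configurations by their order type in [2, 7]. Judging a representation by the labelings it can realize on a sample is central to [1]. Our pools use weighted-majority prediction [11] with the standard logarithmic-loss and online-to-batch arguments. Choosing a random consistent hypothesis against a fixed sequence is due to Maass [12]. Helly-type arguments for turning a vote into a proper hypothesis appear in [9].

## 3 Formal Setting

### 3.1 General notation and background

Hypotheses are measurable functions from a domain $\mathcal X$ to $\{-1,1\}$. For a distribution $D$ on $\mathcal X$, let $d_D(h,h')=\Pr_{x\sim D}[h(x)\ne h'(x)]$. We write $[\![\cdot]\!]$ for an indicator and $\operatorname{dist}$ for Hamming distance. The notation $\tilde O$ hides factors polylogarithmic in $k$, $1/\epsilon$ and $1/\delta$. It never hides the number of tasks.

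For $w,z\in\mathbb R^k$ put $f_w(z)=\operatorname{sign}\langle w,z\rangle$, with $\operatorname{sign}0=1$. This class has VC-dimension $k$, whether $z$ or $w$ is regarded as the input. Multiplying a class by a fixed $\pm1$-valued function preserves its VC-dimension.

Fix $\rho\in(0,1/2]$. A sample is *faithful* for a family of $[0,1]$-valued functions if the empirical and true means of every member $\ell$ satisfy

$$\hat{\mathbb E}\ell\le 2\,\mathbb E\ell+\rho\qquad\text{and}\qquad \mathbb E\ell\le2\,\hat{\mathbb E}\ell+\rho .$$

We use the following known results.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold.*

*(a) (Chernoff bounds; [10].) An i.i.d. sample of size at least $C_0\ln(2M/\eta)/\rho$ is faithful for a given family of $M$ functions with probability at least $1-\eta$. For a $\{0,1\}$-valued family of VC-dimension at most $k$, size $C_0(k\ln(1/\rho)+\ln(1/\eta))/\rho$ suffices.*

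*(b) (Sauer's lemma; [8].) A class of VC-dimension at most $k$ induces at most $(M+1)^k$ labelings of $M$ points. Under any distribution, a subset with pairwise distances greater than $\alpha$ has at most $e(k+1)(2e/\alpha)^k$ members.*

*(c) ([15], in the standard version allowing zeros.) A list of $M$ real polynomials of degree at most $\Delta$ in $l\le M$ variables has at most $(8e\Delta M/l)^l$ sign vectors in $\{-,0,+\}^M$.*

*(d) ([5, Section 3.5].) The signs of the $r\times r$ minors of a $u\times r$ matrix of rank $r$ determine which sign vectors in $\{-,0,+\}^u$ occur in its column space.*

### 3.2 Lifelong learning

Tasks $\langle D,h_1^*\rangle,\dots,\langle D,h_n^*\rangle$ arrive one at a time. The sequence is arbitrary but fixed in advance, and $D$ is unknown. The feature space $\mathcal Z$ is either $\mathbb R^k$ or $\{-1,1\}^k$.

**Definition 1.** *The tasks $\gamma$-share a representation in $\mathcal Z$ if there are a measurable map $\phi:\mathcal X\to\mathcal Z$ and vectors $w_1,\dots,w_n\in\mathbb R^k$ with $d_D(h_i^*,f_{w_i}\circ\phi)\le\gamma$ for all $i$.*

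Under a common marginal, this is implied by $\gamma$-effective dimension at most $k$ in the sense of [13]. Indeed, greedily select each target that is more than $\gamma$ away from all votes over the previously selected ones. The at most $k$ selected targets serve as coordinates of $\phi$. Definition 1 also covers halfspaces in a common $k$-dimensional subspace.

The learner may draw unlabeled points from $D$ and labeled examples of the current task. It may also call a *solver*, which returns a hypothesis $\tilde h_i$ with $d_D(\tilde h_i,h_i^*)\le\alpha$. The solver stands for learning from scratch by any method. We regard $\tilde h_1,\dots,\tilde h_n$ as fixed in advance. For a solver that uses its own examples and coins, this amounts to conditioning on them.

A learner with a *frozen layer* maintains a list of functions $\mathcal X\to\mathbb R$, called units, to which it can only append. Before the next task arrives, it must output a predictor $g_i$ that is the sign of a linear combination of its current units. Its *width* is the final number of units.

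We need three finite combinatorial families.

**Definition 2.** *Let $\mathcal M_N$ be the set of $N\times N$ matrices $(f_{y_t}(z_j))_{j,t}$ with $z_j,y_t\in\mathbb R^k$. The* type *of $z_1,\dots,z_u\in\mathcal Z$ and the* dual type *of $y_1,\dots,y_m\in\mathbb R^k$ are, respectively,*

$$\{(f_w(z_1),\dots,f_w(z_u)):w\in\mathbb R^k\}\quad\text{and}\quad\{(f_{y_1}(z),\dots,f_{y_m}(z)):z\in\mathcal Z\}.$$

*Let $\Omega_u$ be the set of all types of $u$ points, and $\Omega_m^*$ the set of all dual types of $m$ vectors.*

## 4 Algorithm and complexity guarantees

### 4.1 The algorithm

**Parameters.** Given $\rho$ and $\delta$, let $\alpha\in(0,1/e)$ solve $36\alpha\ln(1/\alpha)=\rho$. Put

$$L=\ln(1/\alpha),\qquad N=\lceil16k/\alpha\rceil,\qquad b=5\alpha NL,\qquad\delta'=\delta/6,$$

$$R=\left\lceil\log_2\frac{e(k+1)(2e/\alpha)^kN}{\delta'}\right\rceil,\qquad\Lambda=Re^{4b}+1 .$$

With a sufficiently large absolute constant $C$, define the following sample sizes, rounded up:

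$$s=\frac C\rho\ln\frac{n\Lambda}{\delta'},\qquad u=\frac C\rho\Big(k\ln\frac1\rho+\ln\frac{N\Lambda}{\delta'}\Big),$$

$$m=\frac{Ck}\rho\ln\frac1\rho,\qquad v=\frac C\rho\ln\frac{N\Lambda^{m+1}|\Omega_u||\Omega_m^*|}{\delta'} .$$

At the start the learner draws independent unlabeled samples $U,V,V'$ of sizes $u,v,v$.

**Pools.** Let $\pi$ be the distribution of a uniformly random matrix in $\mathcal M_N$ whose entries are then flipped independently with probability $\alpha$. For an $N\times t$ sign matrix $G$ with $t<N$, let $\pi(c\mid G)$ be the conditional probability that column $t+1$ equals $c$, given that the first $t$ columns equal $G$.

Suppose the learner has stored $t$ answers of the solver, called *base hypotheses*. For $\mathbf x\in\mathcal X^N$, let $G(\mathbf x)$ be the $N\times t$ matrix of their values on $\mathbf x$. To build a *pool* $\mathcal P$, start with the constant hypothesis $1$ and perform $R$ independent trials.

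In each trial, draw $\mathbf x\sim D^N$ and a uniform index $J\in\{1,\dots,N\}$. For every column $c$ with $\pi(c\mid G(\mathbf x))\ge e^{-4b}$, add the following hypothesis.

> On input $x$, replace $x_J$ by $x$ to obtain $\mathbf x'$. Output the more likely value of entry $(J,t+1)$ under $\pi$, given that the first $t$ columns are $G(\mathbf x')$ and that column $t+1$ begins with $c_1,\dots,c_{J-1}$. Break ties towards $1$.

Each trial adds at most $e^{4b}$ hypotheses, so $|\mathcal P|\le\Lambda$. A type $\omega\in\Omega_u$ selects the subset

$$\mathcal P[\omega]=\{p\in\mathcal P:\operatorname{dist}(p|_U,\omega)\le17\rho u\}.$$

**Decoders.** A nonempty set $K\subseteq\mathcal P$ *fits* if there are vectors $y_p\in\mathbb R^k$ for $p\in K$ and points $z_x\in\mathcal Z$ for $x\in V$ such that

$$\frac1v\sum_{x\in V}[\![f_{y_p}(z_x)\ne p(x)]\!]\le71\rho\qquad\text{for every }p\in K.\tag{1}$$

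In that case fix one choice of the vectors $y_p$, depending only on $K$ and $V$. Each tuple $\mathbf p=(p_1,\dots,p_m)\in K^m$ then defines a *decoder* $\psi_{\mathbf p}:\mathcal X\to\mathcal Z$ by

$$\psi_{\mathbf p}(x)\in\arg\min_{z\in\mathcal Z}\sum_{j=1}^m[\![f_{y_{p_j}}(z)\ne p_j(x)]\!].\tag{2}$$

The choice of minimizer depends on $x$ only through $p_1(x),\dots,p_m(x)$.

Let $\operatorname{err}(p,\psi)=d_D(p,f_{y_p}\circ\psi)$, and let $\widehat{\operatorname{err}}(p,\psi)$ be its empirical value on $V'$. Let $\Psi_K$ be a smallest set of decoders that contains, for every $p\in K$, some $\psi$ with $\widehat{\operatorname{err}}(p,\psi)\le1154\rho$.

---

**Algorithm 1** Growing a frozen layer

1. Draw $U,V,V'$. Put $\Omega_u$ in a uniformly random order and declare every type alive. Build a pool $\mathcal P$ from zero base hypotheses.
2. For $i=1,\dots,n$:
   1. Draw $s$ labeled examples of task $i$. Let $p_i\in\mathcal P$ minimize the empirical error.
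   2. If this error exceeds $3\rho$:
      - Call the solver, store $\tilde h_i$ as a base hypothesis, append it as a unit, and output $g_i=\tilde h_i$.
      - Replace $\mathcal P$ by a newly built pool.
   3. Otherwise:
      - Eliminate every type $\omega$ for which $p_i\notin\mathcal P[\omega]$ or $\mathcal P[\omega]$ does not fit.
      - Let $\omega$ be the first type still alive, and let $K=\mathcal P[\omega]$.
      - If the pair $(\mathcal P,\omega)$ has not been used before, append the $k$ coordinates of every decoder in $\Psi_K$ as units.
      - Output $g_i=f_{y_{p_i}}\circ\psi$, where $\psi\in\Psi_K$ minimizes $\widehat{\operatorname{err}}(p_i,\psi)$.

---

The algorithm aborts if it needs an $N$-th call, if no type is alive, or if $\Psi_K$ does not exist. It keeps hypotheses, unlabeled points and the set of alive types. No labeled example is kept after its task ends.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$ and $\rho=\epsilon/2400$, so that $\alpha=\Theta(\epsilon/\log(1/\epsilon))$. Consider a sequence of tasks, fixed in advance, that have a common marginal and $\alpha$-share a representation in $\mathcal Z$. Suppose the solver has error at most $\alpha$. Then with probability at least $1-\delta$, Algorithm 1 does not abort, and:*

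- *Every task satisfies $d_D(g_i,h_i^*)\le\epsilon$, and $g_i$ is a linear threshold of at most $k$ units.*
- *The width is $\tilde O(k^5/\epsilon)$. If $\mathcal Z=\{-1,1\}^k$, the width is $\tilde O(k^4/\epsilon)$ and all units are $\pm1$-valued.*
- *The solver is called $O(k\log(1/\epsilon)/\epsilon)$ times.*
- *Outside these calls, each task uses $O\big((k\log(1/\epsilon)+\log(n/\delta))/\epsilon\big)$ labeled examples, and $\tilde O(k^3/\epsilon^2)$ unlabeled points are used in total.*

**Discussion** The number of examples per task is the classical bound for empirical risk minimization over halfspaces when $\phi$ is given. If all targets belong to a known class $\mathcal H$, the solver can be empirical risk minimization over $\mathcal H$. The calls then cost $\tilde O(k(\mathrm{VC}(\mathcal H)+\log n)/\epsilon^2)$ examples altogether. The complexity of $\mathcal H$ enters nowhere else.

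Under the assumptions of [3], width $k$ is possible. For general distributions the factor $1/\epsilon$ cannot be avoided.

**Theorem 3.** *Let $k\ge4$, $\epsilon\le1/8$ and $n=(k-3)\lfloor1/(8\epsilon)\rfloor$. There is a distribution $D$ on a finite domain with the following property. For every learner with a frozen layer, there are $n$ tasks that $0$-share a representation in $\mathbb R^k$ such that, with probability at least $1/2$, the learner has error greater than $\epsilon$ on some task or has width at least $n$. This holds even if each target is revealed in full when its task arrives. For a learner that keeps $k$ replaceable features, the same bound holds for the number of replacements.*

### 4.2 Neural networks

Theorem 2 applies to every multi-output network whose outputs are linear thresholds of a last hidden layer of width $k$. The layers below may have any size, depth and activation functions, and the learner need not know them. The network it grows has three stages. The first consists of the base hypotheses. The second consists of decoders, which see an input only through the outputs of the first stage. The third has one linear threshold per task.

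The proof uses linearity of the output units only through Lemma 1 below and the VC-dimension bound in each argument. It therefore also covers any output class $\mathcal F$ on a feature space $\mathcal Z$ with $|\mathcal F|,|\mathcal Z|\le2^k$, such as multilayer heads in finite precision. Both VC-dimensions are then at most $k$, and the counts become $|\mathcal M_N|\le2^{2kN}$ and $|\Omega_u|,|\Omega_u^*|\le2^{ku}$. Every task not passed to the solver is solved by a member of $\mathcal F$ on top of one of $\tilde O(k^3/\epsilon)$ frozen decoders.

### 4.3 Analysis

We first count the families of Definition 2. The next two lemmas concern pools and the fourth concerns decoders.

**Lemma 1.** *We have $\ln|\mathcal M_N|\le\alpha N^2L$. For every $u$, both $\ln|\Omega_u|$ and $\ln|\Omega_u^*|$ are $O(uk^2\log(u+1))$. If $\mathcal Z=\{-1,1\}^k$, then $|\Omega_u|\le2^{uk}$.*

*Proof.* A matrix in $\mathcal M_N$ is determined by the signs of $N^2$ quadratic polynomials in $2kN$ variables. By Theorem 1(c), together with $16k\le\alpha N\le17k$ and $L\ge1$,

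$$\ln|\mathcal M_N|\le2kN\ln(8eN/k)\le2kN(6+L)\le14kNL\le\alpha N^2L .$$

Let $\mathcal Z=\mathbb R^k$, and regard $z_1,\dots,z_u$ as the rows of a matrix. The signs of all its square minors determine its rank and a set of columns forming a basis of its column space. By Theorem 1(d), they determine the type. There are between $uk$ and $(u+1)^k$ minors, each of degree at most $k$ in $uk$ variables. Hence $|\Omega_u|\le(8e(u+1)^k)^{uk}$. By symmetry, $\Omega_u^*=\Omega_u$.

Let $\mathcal Z=\{-1,1\}^k$. There are $2^{uk}$ tuples of $u$ points. A dual type is determined by $u$ threshold functions on $\mathcal Z$, and Theorem 1(b) allows at most $(2^k+1)^k$ choices for each. $\square$

Given the current base hypotheses, define the *surprise* of a hypothesis $h$ as

$$\sigma(h)=\mathbb E_{\mathbf x\sim D^N}\big[-\ln\pi\big(h(\mathbf x)\mid G(\mathbf x)\big)\big],$$

where $h(\mathbf x)=(h(x_1),\dots,h(x_N))$. The algorithm never computes this quantity. The assumptions of Theorem 2 give

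$$d_D(\tilde h_i,f_{w_i}\circ\phi)\le2\alpha\qquad\text{for all }i.\tag{3}$$

**Lemma 2.** *There is no sequence $\tilde h_{i_1},\dots,\tilde h_{i_N}$ in which every member has surprise greater than $b$ when its predecessors are the base hypotheses.*

*Proof.* For $\mathbf x\sim D^N$, let $G$ be the $N\times N$ matrix of values of these hypotheses. Let $A\in\mathcal M_N$ be the corresponding matrix for the hypotheses $f_{w_{i_t}}\circ\phi$. By (3), $\mathbb E\operatorname{dist}(G,A)\le2\alpha N^2$. Since $1-\alpha\ge e^{-2\alpha}$,

$$\pi(G)\ge|\mathcal M_N|^{-1}\alpha^{\operatorname{dist}(G,A)}e^{-2\alpha N^2}.$$

By the chain rule, the $N$ surprises sum to $\mathbb E[-\ln\pi(G)]$. Lemma 1 bounds this by

$$\alpha N^2L+2\alpha N^2L+2\alpha N^2\le Nb.\qquad\square$$

**Lemma 3.** *Fix fewer than $N$ base hypotheses and build a pool $\mathcal P$. With probability at least $1-\delta'/N$, every task $i$ with $\sigma(\tilde h_i)\le b$ has $d_D(h_i^*,p)\le\rho$ for some $p\in\mathcal P$.*

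*Proof.* Fix a hypothesis $h$ with $\sigma(h)\le b$ and consider one trial $(\mathbf x,J)$. Let $p$ be the hypothesis defined by the column $c=h(\mathbf x)$. It fails to enter the pool only if $-\ln\pi(h(\mathbf x)\mid G(\mathbf x))>4b$. By Markov's inequality this has probability at most $1/4$.

The function $p$ depends on neither $x_J$ nor $h(x_J)$. Thus $x_J$ can serve as an independent test point:

$$\mathbb E\,d_D(p,h)=\Pr[p(x_J)\ne h(x_J)].$$

For fixed $\mathbf x$, factor $\pi(h(\mathbf x)\mid G(\mathbf x))$ into the conditional probabilities of its $N$ successive entries. If the choice $J=j$ gives a mistake at $x_j$, then the $j$-th factor is at most $1/2$. The number of such $j$ is therefore at most $-\log_2\pi(h(\mathbf x)\mid G(\mathbf x))$. It follows that $\mathbb E\,d_D(p,h)\le b/(N\ln2)$, and so $d_D(p,h)>6b/N$ with probability less than $1/4$.

Each trial thus adds a hypothesis within $6b/N=30\alpha L$ of $h$ with probability at least $1/2$. All $R$ trials fail with probability at most $2^{-R}$.

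Now take a maximal subset of $\{\tilde h_i:\sigma(\tilde h_i)\le b\}$ with pairwise distances greater than $5\alpha$. By (3), the corresponding hypotheses $f_{w_i}\circ\phi$ have pairwise distances greater than $\alpha$. By Theorem 1(b) and the choice of $R$, with probability at least $1-\delta'/N$ every member of the subset is within $30\alpha L$ of the pool. By maximality, every target in the statement is then within $\alpha+5\alpha+30\alpha L\le\rho$ of the pool. $\square$

The next lemma extends a representation from $V$ to all of $\mathcal X$. Condition (1) may involve exponentially many vectors $y_p$, all fitted to $V$, so counting their parameters does not give generalization. Instead we only ever examine $m$ of them at a time. For $\mathbf p\in\mathcal P^m$ and $\tau\in\Omega_m^*$, put

$$\ell_{\mathbf p,\tau}(x)=\tfrac1m\operatorname{dist}\big((p_1(x),\dots,p_m(x)),\tau\big).$$

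**Lemma 4.** *Suppose $V$ is faithful for all the functions $\ell_{\mathbf p,\tau}$. For every $K\subseteq\mathcal P$ that fits, there is a distribution $\mu$ on its decoders such that*

$$\mathbb E_{\psi\sim\mu}\operatorname{err}(p,\psi)\le288\rho\qquad\text{for every }p\in K.$$

*Proof.* For $\mathbf p\in K^m$, let $\ell_{\mathbf p}=\ell_{\mathbf p,\tau}$, where $\tau$ is the dual type of $y_{p_1},\dots,y_{p_m}$. Then $m\,\ell_{\mathbf p}(x)$ is the minimum value in (2). For $x\in V$, the point $z_x$ is one candidate in this minimization. Hence (1) gives $\hat{\mathbb E}_V\ell_{\mathbf p}\le71\rho$, and faithfulness gives

$$\mathbb E_{x\sim D}\,\ell_{\mathbf p}(x)\le143\rho\qquad\text{for every }\mathbf p\in K^m.\tag{4}$$

Let $Q$ be any distribution on $K$, and fix $x\in\mathcal X$. The functions

$$p\longmapsto[\![f_{y_p}(z)\ne p(x)]\!],\qquad z\in\mathcal Z,$$

form a family of VC-dimension at most $k$ on the domain $K$. By Theorem 1(a) and the choice of $m$, a sample $\mathbf p\sim Q^m$ is faithful for this family with probability at least $1-\rho$. When it is faithful, the choice $z=\psi_{\mathbf p}(x)$ gives

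$$\Pr_{p\sim Q}\big[f_{y_p}(\psi_{\mathbf p}(x))\ne p(x)\big]\le2\ell_{\mathbf p}(x)+\rho .$$

Otherwise the left side is at most $1$. Averaging over $\mathbf p$ and $x$, and using (4),

$$\mathbb E_{\mathbf p\sim Q^m}\,\mathbb E_{p\sim Q}\operatorname{err}(p,\psi_{\mathbf p})\le286\rho+\rho+\rho .$$

So for every $Q$, some decoder has $Q$-average error at most $288\rho$. Both $K$ and the set of decoders are finite, and the minimax theorem yields $\mu$. $\square$

*Proof of Theorem 2.* We exclude six events, each of probability at most $\delta'$.

**1. Calls to the solver.** At most $N$ pools are built. Apply Lemma 3 to each, conditionally on the past. Except with probability $\delta'$, its conclusion holds for all of them. Except with another probability $\delta'$, every labeled sample is faithful for the functions $[\![p\ne h_i^*]\!]$ with $p$ in the current pool.

If $\sigma(\tilde h_i)\le b$, some member of the pool has true error at most $\rho$, and hence empirical error at most $3\rho$. The solver is then not called. So every call is made on a task with $\sigma(\tilde h_i)>b$, and by Lemma 2 an $N$-th call is never needed. For tasks without a call, faithfulness gives

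$$d_D(p_i,h_i^*)\le7\rho.\tag{5}$$

The pools, the calls and the hypotheses $p_i$ are generated without reference to $U$, $V$, $V'$ or the order on $\Omega_u$. We generate them for the whole sequence first and condition on them from now on.

**2. The true type survives.** For fixed $p$, the functions $[\![p\ne f_w\circ\phi]\!]$, $w\in\mathbb R^k$, have VC-dimension at most $k$. The pools contain at most $N\Lambda$ hypotheses in total. Except with probability $\delta'$, the sample $U$ is therefore faithful for all these functions at once.

Let $\omega^*$ be the type of the points $\phi(x)$, $x\in U$. For a task without a call, (5) gives $d_D(p_i,f_{w_i}\circ\phi)\le8\rho$. The empirical distance on $U$ is thus at most $17\rho$, so $p_i\in\mathcal P[\omega^*]$.

Conversely, for every pool $\mathcal P$ and every $p\in\mathcal P[\omega^*]$, faithfulness gives a vector $y_p^*$ with $d_D(p,f_{y_p^*}\circ\phi)\le35\rho$. Choose these vectors independently of $V$. Except with probability $\delta'$, the sample $V$ is faithful for the functions $[\![p\ne f_{y_p^*}\circ\phi]\!]$ and $\ell_{\mathbf p,\tau}$ of all pools, since there are at most $N(\Lambda+\Lambda^m|\Omega_m^*|)$ of them. The vectors $y_p^*$ and the points $z_x=\phi(x)$ then satisfy (1). Hence $\omega^*$ is never eliminated.

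**3. Accuracy.** Condition also on $U$ and $V$. Consider the functions $[\![p\ne f_{y_p}\circ\psi]\!]$, over all pools, all sets $K=\mathcal P[\omega]$ that fit, all $p\in K$ and all decoders $\psi$ of $K$. There are at most $N|\Omega_u|\Lambda^{m+1}$ of them. Except with probability $\delta'$, the sample $V'$ is faithful for all of them. For each such $K$, the distribution from Lemma 4 then satisfies

$$\mathbb E_{\psi\sim\mu}\widehat{\operatorname{err}}(p,\psi)\le577\rho\qquad\text{for every }p\in K.\tag{6}$$

For each $p$, a draw from $\mu$ has $\widehat{\operatorname{err}}(p,\psi)\le1154\rho$ with probability at least $1/2$. By a union bound, $\lfloor\log_2\Lambda\rfloor+1$ independent draws serve every $p\in K$ with positive probability. Thus $\Psi_K$ exists, and

$$|\Psi_K|\le\log_2\Lambda+1.\tag{7}$$

For a task without a call, faithfulness of $V'$ and (5) give $d_D(g_i,h_i^*)\le2309\rho+7\rho\le\epsilon$. For a task with a call, the error is at most $\alpha\le\epsilon$.

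**4. Number of types used.** The elimination times do not depend on the random order. List the types by decreasing elimination time, starting with those never eliminated and breaking ties by a fixed rule. At every moment, the alive types form a prefix of this list.

A type can therefore be used only if it is a *record*, meaning that in the random order it precedes all types listed before it. The events that the $j$-th type is a record are independent and have probabilities $1/j$. The number $X$ of records thus satisfies

$$\mathbb E\,2^X=\prod_{j=1}^{|\Omega_u|}(1+1/j)=|\Omega_u|+1 .$$

Except with probability $\delta'$, we have $X\le\log_2((|\Omega_u|+1)/\delta')$. The algorithm never returns to an earlier pool or type. So the number of pairs $(\mathcal P,\omega)$ that it uses is at most

$$B=N+\log_2\big((|\Omega_u|+1)/\delta'\big).\tag{8}$$

**5. Width and sample sizes.** We have $N=O(k\log(1/\epsilon)/\epsilon)$ and $b\le85kL$. Hence $\ln\Lambda=O(k\log(1/\epsilon)+\log(1/\delta))$, which gives the stated bound on $s$. It also gives $u,m=\tilde O(k/\epsilon)$.

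By Lemma 1, $B=\tilde O(k^3/\epsilon)$ in general, and $B=\tilde O(k^2/\epsilon)$ if $\mathcal Z=\{-1,1\}^k$. By (7), the width is at most $N+kB(\log_2\Lambda+1)$, as claimed. Decoders take values in $\mathcal Z$, so in the Boolean case all units are $\pm1$-valued. Finally, the number of unlabeled points is at most $RN^2+u+2v=\tilde O(k^3/\epsilon^2)$. $\square$

*Proof of Theorem 3.* Let $q=\lfloor1/(8\epsilon)\rfloor$, and let $D$ be uniform on $q$ groups of $M$ points each. For a point $x$ in group $a(x)\in\{1,\dots,q\}$, put

$$\phi(x)=\big(1,\,a(x),\,a(x)^2,\,\beta_1(x),\dots,\beta_{k-3}(x)\big),$$

where all $\beta_j(x)$ are independent uniform signs. For each $a\le q$ and $j\le k-3$, include the target

$$x\longmapsto\operatorname{sign}\big(\beta_j(x)-2(a(x)-a)^2\big).$$

This is a linear threshold of $\phi$. It equals $\beta_j$ on group $a$ and $-1$ elsewhere. Its labels on group $a$ are therefore independent of everything the learner has seen before this task.

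Let $W=\max(n,k)$, and suppose the learner holds at most $W$ features when the task arrives. Their linear thresholds induce at most $(M+1)^W$ labelings of group $a$. Error at most $\epsilon$ allows at most $\epsilon qM\le M/8$ mistakes on that group. By Hoeffding's inequality, a fixed labeling achieves this with probability at most $e^{-M/8}$.

Choose $M$ so large that $n(M+1)^We^{-M/8}\le1/2$. With probability at least $1/2$, an accurate learner must then change its features on every task that it enters with at most $W$ of them. This forces width at least $n$ for a frozen layer, and $n$ replacements for $k$ replaceable features. By averaging, the same holds for some fixed choice of the signs $\beta_j(x)$. $\square$

The same count shows that some relation between the marginals is necessary. If they have large disjoint supports, a single random feature $\phi:\mathcal X\to\{-1,1\}$ forces a new unit on every task.

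## 5 Lifelong learning with a layer of fixed width

Now suppose that the learner may replace its features, while earlier predictors keep the features with which they were built. For real-valued representations, the decoders of a set $K$ can be merged into a single map to $\mathbb R^k$.

We use the centerpoint theorem: every finitely supported distribution on $\mathbb R^k$ has a point such that each closed halfspace containing that point has mass at least $1/(k+1)$.

---

**Algorithm 2** Maintaining $k$ features

Run Algorithm 1 with $\mathcal Z=\mathbb R^k$ and $\rho=\epsilon/(1200(k+1))$, with the following changes.

1. After a call, replace the representation by $(\tilde h_i,0,\dots,0)$.
2. When a new pair $(\mathcal P,\omega)$ is used, choose a distribution $\hat\mu$ on the decoders of $K=\mathcal P[\omega]$ that minimizes $\max_{p\in K}\mathbb E_{\psi\sim\hat\mu}\widehat{\operatorname{err}}(p,\psi)$. Replace the representation by $\bar\psi$, where $\bar\psi(x)$ is a centerpoint of the distribution of $\psi(x)$ for $\psi\sim\hat\mu$, chosen by a fixed rule.
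3. For a task without a call, output $g_i=f_{y_{p_i}}\circ\bar\psi$.

---

**Theorem 4.** *Let $\epsilon,\delta\in(0,1/2]$, and let $\alpha=\Theta(\epsilon/(k\log(k/\epsilon)))$ be the value used by Algorithm 2. Consider a sequence of tasks, fixed in advance, that have a common marginal and $\alpha$-share a representation in $\mathbb R^k$. Suppose the solver has error at most $\alpha$. Then with probability at least $1-\delta$:*

- *Every task is solved to error at most $\epsilon$ by a linear threshold of the current $k$ features.*
- *The features are replaced $\tilde O(k^4/\epsilon)$ times, and the solver is called $\tilde O(k^2/\epsilon)$ times.*
- *Outside these calls, each task uses $\tilde O(k(k+\log n)/\epsilon)$ labeled examples, and $\tilde O(k^5/\epsilon^2)$ unlabeled points are used in total.*

*Proof.* The six events in the proof of Theorem 2 have the same probabilities for the new value of $\rho$, and (5)–(8) hold outside them. By (6) and the faithfulness of $V'$,

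$$\mathbb E_{\psi\sim\hat\mu}\operatorname{err}(p,\psi)\le1155\rho\qquad\text{for every }p\in K.$$

Suppose that $f_{y_p}(\bar\psi(x))\ne p(x)$. The set $\{z:f_{y_p}(z)\ne p(x)\}$ is then an open halfspace, a closed halfspace or all of $\mathbb R^k$, and it contains $\bar\psi(x)$. In each case it contains a closed halfspace that contains $\bar\psi(x)$. So decoders of total $\hat\mu$-mass at least $1/(k+1)$ also err at $x$.

Integrating over $x$ gives $\operatorname{err}(p,\bar\psi)\le1155(k+1)\rho$. By (5), the error on a task without a call is at most $1155(k+1)\rho+7\rho\le\epsilon$. A task with a call has error at most $\alpha$.

There are at most $N+B$ replacements. The stated bounds follow from step 5 of the proof of Theorem 2, with $\epsilon/k$ in place of $\epsilon$. $\square$

## 6 Conclusion

Under a common marginal, the existence of a narrow shared representation is enough for a learner with a single-task solver to grow one of polynomial width. This needs no geometric condition on the data, no model of the representation and no diversity among the tasks. For real-valued representations, the optimal frozen width lies between $\Omega(k/\epsilon)$ and $\tilde O(k^5/\epsilon)$, and the exponent of $k$ remains to be determined. Our algorithms enumerate exponentially large families. Whether polynomial width can be achieved in polynomial time is open.
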